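# Sharp Limits of Particle Filters with a Shared Normalizing Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalizing flow-based differentiable particle filter of Chen and Li passes every particle through the same invertible map. This map may depend on the current observation, but not on the particle's ancestor. We determine what the design can achieve when the map is an arbitrary diffeomorphism.

First we take the base distribution to be the dynamic model, as in their linear Gaussian experiments. We consider linear Gaussian models with a symmetric invertible transition matrix, identity observation matrix, isotropic noises, and observation noise no larger than the dynamic noise. In every dimension we find the largest possible asymptotic mean effective sample size and prove that an affine map attains it. For unbiased resampling and a fixed horizon, we determine the number of particles needed to estimate the likelihoods, up to a factor $e^{O(\sqrt d)}$. For a random walk with observation variance $o(1/d)$, every such flow needs exponentially many particles with any resampler, while the locally optimal proposal needs one.

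We then allow learned Gaussian mixture bases with a fixed number of components. In each dimension $d\ge2$, we construct smooth transitions whose total variation distance from every resulting dynamic model is arbitrarily close to one.

**Index Terms.** Sequential Monte Carlo, normalizing flows, effective sample size, lower bounds, Gaussian optimality.

## I. Introduction

The cost of a particle filter depends heavily on its proposal distribution. Normalizing flows are attractive proposals because they are flexible and have computable densities. Chen and Li [1] use them in the normalizing flow-based differentiable particle filter (NF-DPF). They argue that, because flows are universal approximators, the NF-DPF can approximate arbitrary dynamics and proposals.

Universality, however, concerns one distribution at a time. A proposal is a family of distributions indexed by the ancestor, and in the NF-DPF the ancestor enters only the base distribution. One bijection must therefore serve the whole family. We ask how much can be gained by making that bijection more expressive.

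The contributions are the following. The first three use the dynamic model as the base distribution.

- For the linear Gaussian models of Assumption IV.1, which include the linear Gaussian benchmarks of [1], we maximize the asymptotic mean effective sample size (ESS) over all flows. The maximizer is affine. For the scalar benchmark in steady state the maximum is $75.5\%$, against $88\%$ for the locally optimal proposal.
- For the same models with unbiased resampling and a fixed horizon, we give matching upper and lower bounds on the logarithm of the required number of particles.
- We give an exponential separation from the locally optimal proposal. It holds for every resampler, including the optimal transport resampler [2] used in [1].
- For $d\ge2$, we show that state-dependent Gaussian mixture bases of any fixed size do not restore universality, for either dynamics or proposals.

Section II defines the filters and Section III collects known tools. Section IV states the results, Section V evaluates them on the benchmarks, and Section VI concludes. The proofs are in the appendices.

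### A. Related Work

The locally optimal proposal $p(x_t|x_{t-1},y_t)$ is classical [3]. Weight collapse in high dimension has been analysed for the bootstrap and locally optimal proposals in [4], [5], [6]. Those bounds do not detect the loss studied here, which persists when the locally optimal filter needs only one particle. Recent learned proposals [7], [8] condition on the ancestor and aim at the locally optimal proposal.

Chatterjee and Diaconis [9] showed that importance sampling with a given proposal needs about $e^{\mathrm{KL}}$ samples when the log-weights concentrate. Lemma C.1 adapts their truncation argument. Our addition is the optimization over flows, with a lower tail bound that holds for all flows.

Expressivity bounds for flows such as [10], [11] restrict the depth or the type of layer. Ours impose neither restriction. The underlying obstruction is the familiar invariance of a statistical experiment under bijections [12]. The example with learned bases is related to the softmax bottleneck [13]. Its proof uses the known principle that kernels of bounded combinatorial dimension are close to step functions [14].

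Proving Gaussian optimality by transport is an established method, notably for inverse Brascamp–Lieb inequalities [15] and entropy power inequalities [16]. In our problem the map being optimized need not be monotone, and it acts on a random family of measures. We handle this with two different Gaussian couplings and an ordering of the coordinates.

## II. Problem Statement

Consider a state-space model with states $x_t\in\mathbb R^d$ and observations $y_t$, for $0\le t\le T$ and $T\ge1$. Probabilities refer to both the data, drawn from the model, and the particles. The filter is given the true model densities.

At time $t\ge1$ the filter holds ancestors $u^1,\dots,u^N$ with normalized weights $W^i$. It draws $x^i\sim q_t(\cdot|u^i,y_t)$ independently and computes
$$w^i=\frac{p(y_t|x^i)\,p(x^i|u^i)}{q_t(x^i|u^i,y_t)},\qquad \hat Z_t=\hat Z_{t-1}\sum_iW^iw^i .$$
The new particle weights are proportional to $W^iw^i$. Time zero is ordinary importance sampling from any density $q_0(\cdot|y_0)$.

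A *resampler* is any rule that produces the next $(u^i,W^i)$ from the history of the filter and independent randomness. It is *unbiased* if $W^i=1/N$ and the conditional mean of the ancestors' empirical measure is the preceding weighted particle measure.

Put $L_t=\hat Z_t/p(y_{0:t})$. The filter **succeeds** if $1/2\le L_t\le2$ for all $t\le T$.

Let $\varphi$ denote the standard Gaussian density. For dynamics $p(x|u)=\varphi(x-f(u))$, a **shared-flow proposal** draws $x=F_t(f(u)+\xi;y_t)$ with $\xi\sim\mathcal N(0,I)$. Here $F_t$ is measurable, and $F_t(\cdot;y)$ is any $C^1$ diffeomorphism of $\mathbb R^d$. With $S=F_t(\cdot;y)^{-1}$ and $J=|\det\nabla S|$, the proposal density is
$$q_t(x|u,y)=\varphi(S(x)-f(u))\,J(x).\tag{1}$$
This is the construction in Appendix C of [1], enlarged to arbitrary and time-dependent flows.

## III. Preliminaries

We write $h$ for differential entropy, $I(\cdot\,;\cdot)$ for mutual information, and $\|\cdot\|$ for the $L^2$ norm.

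**Gaussian integrals.** Let $p=\mathcal N(\mu,cI)$ and $p'=\mathcal N(\mu',c'I)$. Then $\int\sqrt{pp'}\le e^{-|\mu-\mu'|^2/(4c+4c')}$. If $c=c'$, equality holds and $\int p^2/p'=e^{|\mu-\mu'|^2/c}$.

**Triangular coupling.** Let $v$ have a density, finite second moment and finite entropy. Its *Gaussianization* $g\sim\mathcal N(0,I)$ is defined by matching the quantile of $g_j$ with the conditional quantile of $v_j$ given $v_{1:j-1}$. Almost surely, $v_{1:j}$ and $g_{1:j}$ determine each other. For any $\sigma_j>0$,
$$h(v)-h\big(\mathcal N(0,\operatorname{diag}\sigma_j^2)\big)\le\sum_j\frac{\mathbb E[g_j(v_j-\sigma_jg_j)]}{\sigma_j}.\tag{2}$$
To see this, apply Talagrand's inequality $\mathcal W_2^2(\nu,\varphi)\le2\,\mathrm{KL}(\nu\|\varphi)$ [17] to each conditional law of $v_j/\sigma_j$, expand the square, and sum.

**Maximal correlation.** Let $(g_i,g_i')$ be independent pairs of standard, jointly Gaussian variables with correlations $\gamma_i$. If $U$ is a centered function of $g'_{1:j}$ and $U'$ is a function of $g$, then
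$$|\mathbb E[UU']|\le\max_{i\le j}|\gamma_i|\;\|U\|\,\|U'\|.\tag{3}$$
This is Gebelein's inequality [18]. It follows by expanding $U$ in Hermite polynomials.

**Packing.** A class of $[0,1]$-valued functions of pseudo-dimension at most $n$ has $\delta$-packing number at most $e(n+1)(2e/\delta)^n$ in $L^1$ of any probability measure [19]. An $n$-dimensional affine space of functions, composed with a fixed monotone function, has pseudo-dimension at most $n$.

## IV. Theoretical Analysis

### A. The obstruction

A shared flow preserves the overlap between the proposals of two ancestors. Conditioning on an informative observation changes that overlap.

**Proposition IV.1.** *Let $p(x|u)=\varphi(x-f(u))$, and suppose that $f(x_{t-1})$ has a density. Suppose that $p(y|\cdot)$ is bounded for each $y$ and that $y_t$ is not independent of $x_t$. Then, over proposals of the form (1),*
$$\Delta_t:=\inf_{F_t}\mathbb E\,\mathrm{KL}\big(p(\cdot|x_{t-1},y_t)\,\|\,q_t(\cdot|x_{t-1},y_t)\big)>0 .$$

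We compute the consequences exactly for the following models.

**Assumption IV.1.** The model is
$$x_0\sim\mathcal N(0,I),\qquad x_t=Ax_{t-1}+\xi_t,\qquad y_t=x_t+\sqrt r\,\eta_t,$$
with independent standard Gaussian noises. The matrix $A$ is symmetric and invertible, and $0<r\le1$.

In an orthonormal eigenbasis of $A$, the coordinates of the model are independent, although a flow may mix them. Fix $t\ge1$ and put $\theta=Ax_{t-1}$. For each coordinate let
$$V=\operatorname{Var}\theta_j,\qquad \rho=\operatorname{Var}(\theta_j|y_{0:t-1}).$$
These are given by the Kalman recursion and satisfy $0<\rho<V$. We usually omit the index $j$ on quantities defined coordinatewise.

### B. The largest effective sample size

For equally weighted ancestors, $\mathrm{ESS}=(\sum_iw^i)^2/\sum_i(w^i)^2$. If the ancestors are independent draws from the exact filter, the law of large numbers gives $\mathrm{ESS}/N\to1/R$, where
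$$R=\iint\frac{p(x_{t-1}=u,\,x_t=x\,|\,y_{0:t})^2}{p(x_{t-1}=u\,|\,y_{0:t-1})\,q_t(x|u,y_t)}\,du\,dx\in[1,\infty].$$
For each coordinate define
$$s=\frac r{1+\rho+r},\qquad \frac1\omega=\frac{1+\rho}{V-\rho}+1-s,\qquad a=\frac1\omega+1-2s,\qquad \chi=\frac{2\rho(1-s)^2}{1+(2-s)\rho},$$
$$D(k)=\frac2s-k^2-2\rho(k-1)^2,\qquad b(k)=\frac{(k-2)^2}{D(k)},$$
$$\mathcal E=\frac s{\sqrt\omega}\left(\frac{1+\chi\omega}{1+\chi/(1-s)}\ \max_{k>0,\ D(k)>0}\frac{k^2D(k)}{a+b(k)}\right)^{1/2}.\tag{4}$$

**Proposition IV.2.** *Under Assumption IV.1, for every $d\ge1$ and $t\ge1$,*
$$\max_{F_t}\ \mathbb E[1/R]=\prod_{j=1}^d\mathcal E_j .$$
*The maximum is over all proposals (1), and an affine flow attains it.*

*Moreover, fix any flow and any resampler with equal output weights. Suppose that, given the observations, the ancestors' empirical measure converges weakly in probability to $p(x_{t-1}|y_{0:t-1})$. Then $\limsup_{N\to\infty}\mathbb E[\mathrm{ESS}/N]\le\prod_j\mathcal E_j$.*

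### C. The required number of particles

Put $\kappa=r/(1+r)$. For each coordinate define $v$ and $\sigma>1$ by
$$\frac1v=\frac1V+\frac1{1+r},\qquad \sigma-\frac1\sigma=v\sqrt{\frac\kappa{1+\kappa v}} .$$
Set $\Delta_0=0$ and
$$I_t=I(x_{t-1};y_t|y_{0:t-1})+I(x_t;y_{t+1:T}|y_{0:t}),\qquad \Gamma=\max_{0\le t\le T}(I_t+\Delta_t).$$
The first term of $I_0$ and the second term of $I_T$ are zero.

**Proposition IV.3.** *Under Assumption IV.1, for $t\ge1$,*
$$\Delta_t=\frac12\sum_j\left[\log\frac{1+\kappa v}{\sigma^2}+\frac v{1+\kappa v}+\frac1{\sigma^2}-1\right].\tag{5}$$
*For every $T$ and $\delta>0$ there is a constant $C$, independent of $d$, $A$ and $r$, with the following properties.*

1. *If $\log N\le\Gamma-C\sqrt d$, every filter with proposals (1) and unbiased resampling succeeds with probability at most $\delta$.*
2. *If $\log N\ge\Gamma+C\sqrt d$, a filter with affine flows and multinomial resampling succeeds with probability at least $1-\delta$.*

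*For the locally optimal proposal, the same threshold holds with $\max_tI_t$ in place of $\Gamma$.*

The first part uses unbiasedness, which optimal transport resampling lacks. The next lower bound needs no condition on the resampler. Its constant is not optimized.

**Proposition IV.4.** *Let Assumption IV.1 hold with $A=I$ and $r\le1/10$. With any proposals (1) and any resampler,*
$$\mathbb P(\text{success})\le3\sqrt N\,e^{-d/1200}.$$
*If $T$ is fixed, $d\to\infty$ and $rd\to0$, then $\Gamma/d\to T/(2T+2)$. In the same limit, the locally optimal filter with $N=1$ succeeds with probability tending to one.*

### D. Learned base distributions

The general framework of [1] permits a learned base distribution. For linear Gaussian models a learned Gaussian base removes the losses above, with no flow at all. We now show that a learned base does not suffice in general.

Let $\mathcal Q_K$ consist of the kernels
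$$q(x|u)=|\det\nabla S(x)|\sum_{i=1}^K\pi_i(u)\,\mathcal N\big(S(x);\mu_i(u),\Sigma_i(u)\big).$$
Here $S$ is any $C^1$ diffeomorphism. The positive mixture weights, the means and the positive definite covariances are arbitrary measurable functions of $u$.

For $d\ge2$, take $x_0\sim\mathcal N(0,I)$, $y_t=x_t+\eta_t$, and
$$x_{t,2}=\sin(\lambda\,x_{t-1,1}\,\xi_{t,1})+\varepsilon\,\xi_{t,2},\qquad x_{t,j}=\xi_{t,j}\quad(j\ne2).\tag{6}$$
This transition has a smooth positive density. It is a single affine coupling layer that takes the ancestor as an input.

**Proposition IV.5.** *For every $d\ge2$ and $\delta>0$ there is $c\in(0,1]$ such that the following hold in model (6), for every $K$, every $\varepsilon\in(0,c]$, and all $\lambda\ge\lambda_0(d,\delta,K,\varepsilon)$.*

1. *Every $q\in\mathcal Q_K$ satisfies $\mathbb E\,\mathrm{TV}\big(p(\cdot|x_{t-1}),q(\cdot|x_{t-1})\big)\ge1-\delta$.*
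2. *Suppose that $q_t(\cdot|\cdot,y)\in\mathcal Q_K$ for every $t\ge1$ and $y$, that resampling is unbiased, and that $N\le c/\varepsilon$. Then the filter succeeds with probability at most $\delta$.*
3. *With (6) as the proposal and multinomial resampling, a number of particles depending only on $(d,T,\delta)$ gives success with probability at least $1-\delta$.*

This result concerns the transition in the given state coordinates. It does not address fitting the observations with a different latent state.

## V. Evaluation on the Benchmarks

The linear Gaussian benchmarks of [1] have observation coefficient $0.5$ and observation variance $0.1$, which corresponds to $r=0.4$. The table gives steady-state values of $\mathbb E[1/R]$, obtained from formulas rather than simulations.

The middle column uses (4). For the other columns, Gaussian integration gives a factor $(2-c)\sqrt{c/(4-3c)}$ per coordinate. Here $c=s$ for the bootstrap proposal and $c=(1+r)/(1+\rho+r)$ for the locally optimal proposal.

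| Eigenvalues of $A$ | Bootstrap | Best shared flow | Locally optimal |
|---|---|---|---|
| $0.9$ | 0.48 | 0.755 | 0.88 |
| $0.5964,\ 0.2436$ | 0.26 | 0.85 | 0.93 |

With 100 particles, [1] reports ESS values of $76.0\pm6.3$ and $58.6\pm6.5$ for these two models. Those experiments use finite $N$, learned parameters and adaptive resampling, so the comparison is only indicative. It suggests that the scalar result has reached the limit of the architecture, while the two-dimensional result could be improved by a suitable affine flow.

## VI. Conclusion

Sharing a flow among ancestors has a cost that no increase in depth removes. Under Assumption IV.1, with the dynamic model as the base, we computed this cost for both the effective sample size and the particle number. Affine flows are optimal for both. Learned Gaussian mixture bases of fixed size can also fail, on a model that one ancestor-conditioned layer represents exactly. These results support giving the flow the ancestor as an input.

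We have not determined the ESS maximum for $r>1$, or the exact particle threshold for biased resamplers.

## Appendix A. Proof of Proposition IV.1

Given $y=y_t$, let $\theta,\theta'$ be independent copies of $f(x_{t-1})$. Write $p_\theta$ for the locally optimal density and $q_\theta$ for (1). For every flow,
$$\int\sqrt{q_\theta q_{\theta'}}=e^{-|\theta-\theta'|^2/8},\qquad \int\sqrt{p_\theta p_{\theta'}}=e^{-|\theta-\theta'|^2/8}\,\frac{p\big(y\,|\,\tfrac{\theta+\theta'}2\big)}{\sqrt{p(y|\theta)\,p(y|\theta')}}.$$
The difference of these integrals does not depend on the flow. Its absolute value is at most $\|\sqrt{p_\theta}-\sqrt{q_\theta}\|+\|\sqrt{p_{\theta'}}-\sqrt{q_{\theta'}}\|$. Since $\|\sqrt p-\sqrt q\|^2\le\mathrm{KL}(p\|q)$, its mean square is at most $4\Delta_t$.

Suppose that $\Delta_t=0$. For almost every $y$, the fraction above then equals one on a set of $(\theta,\theta')$ of positive Lebesgue measure. The function $\theta\mapsto p(y|\theta)$ is a Gaussian convolution of a bounded function, so it is positive, bounded and real analytic. The fraction therefore equals one everywhere.

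It follows that $\log p(y|\theta)$ is affine in $\theta$. Being bounded above, it is constant. Gaussian convolution is injective on bounded functions, so $p(y|x)$ is almost everywhere constant in $x$. Thus $y_t$ is independent of $x_t$, a contradiction. ∎

## Appendix B. Proof of Proposition IV.2

We first study the scalar maximum in (4), and then prove the coupling inequality that rules out nonlinear flows.

Since $r\le1$, we have $1/s\ge2+\rho$ and $a\ge2-3s\ge1/2$. The function $D$ is concave with $D(0)\ge4$. The admissible $k$ therefore form a bounded interval, and the objective in (4) vanishes at both ends. Fix a maximizer $k$, and evaluate $D$ and $b$ there.

Define centered Gaussian variables
$$M\sim\mathcal N\Big(0,\frac1{a+b}\Big),\qquad X=\frac{2-k}D\,M+\mathcal N\Big(0,\frac1D\Big),\qquad Z=kX,$$
where the noise is independent of $M$. Let $\sigma_m,\sigma_x,\sigma_z$ be their standard deviations. Let $\gamma$ be the correlation of $M$ and $X$, and put $\beta=\mathbb E[MX]/\sigma_x^2$. Then
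$$\sigma_x^2=\frac{a+2b}{D(a+b)},\qquad \beta=\frac{2-k}{a+2b},\qquad \gamma^2=\frac b{a+2b}\le\frac12 .$$

**Lemma B.1.** *We have*
$$\mathbb E[M(aM+2X-Z)]=1,\qquad \mathbb E[Z(Z-M+2\rho(Z-X))]=1.\tag{7}$$
*If $r\ge1/3$, then $a(1+2\rho-\sigma_z^{-2})\ge\gamma^2$. If $r<1/3$, then $k\ge2$, $a\ge1$ and $-\beta\ge4\gamma^2$.*

*Proof.* The first identity is $(a+b)\sigma_m^2=1$. Put $\ell=k+2\rho(k-1)$, so that $D'=-2\ell$. Stationarity of the objective gives
$$D(a+b)=k\big[\ell(a+2b)+k-2\big].\tag{8}$$
This says that $k(\ell-\beta)\sigma_x^2=1$, which is the second identity.

As a function of $k$,
$$D-k\ell=\frac2s-2k^2-2\rho(k-1)(2k-1).$$
Its value at $2$ is $2(1+\rho)(1/r-3)$. It is smaller than this for $k>2$ and larger for $0<k<2$.

Suppose $r\ge1/3$. If $k>2$, then (8) gives $D>k\ell$, which is impossible. Hence $k\le2$ and $D\ge4-k^2$, so $aD\ge k(2-k)$. Using $\sigma_z^{-2}=(\ell-\beta)/k$,
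$$a(1+2\rho-\sigma_z^{-2})=\frac{a(2\rho+\beta)}k\ge\frac{a(2-k)}{k(a+2b)}\ge\gamma^2 .$$

Suppose $r<1/3$. Then $s<1/4$ and $a\ge1$. The derivative of $k^2D$ is $2k(D-k\ell)$, which is positive on $(0,2]$. Since $b(2)=0$, the maximizer satisfies $k\ge2$. Now (8) gives $D\ge k\ell\ge k^2\ge4(k-2)$. Thus $4b\le k-2$, which is $4\gamma^2\le-\beta$. ∎

Define the quadratic form
$$\Phi_0(x,m,z)=\sum_j\Big[\frac a2m_j^2+m_j(2x_j-z_j)-\frac{x_j^2}s+\frac{z_j^2}2+\rho(x_j-z_j)^2\Big].$$

**Lemma B.2.** *Let $x$ be Gaussian with any mean and covariance $\operatorname{diag}\sigma_x^2$. Let $z=S(x)$ for a diffeomorphism $S$. Suppose that $z$ and a density $n$ have finite second moments and finite entropies. Then $x$ can be coupled with $m\sim n$ so that $I(x;m)<\infty$ and*
$$\mathbb E\Phi_0(x-\mathbb Ex,\,m-\mathbb Em,\,z-\mathbb Ez)-h(m)-h(z)+2h(x)-I(x;m)\ \ge\ -\frac12\sum_j\log\frac{k^2D}{a+b}.\tag{9}$$

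*Proof.* Translate all variables to have mean zero. Order the coordinates so that $|\gamma_1|\le\dots\le|\gamma_d|$. Define a standard Gaussian vector $g$ as follows:

- if $r\ge1/3$, let $g_j=x_j/\sigma_{x,j}$;
- if $r<1/3$, let $g$ be the Gaussianization of $z$.

In both cases $g$ and $x$ determine each other. Put $g_j'=\gamma_jg_j+(1-\gamma_j^2)^{1/2}\zeta_j$, with $\zeta$ an independent standard Gaussian vector. Let $m\sim n$ be the vector whose Gaussianization is $g'$.

Realize the reference vectors coordinatewise as $X=\sigma_xg$, $Z=\sigma_zg$ and $M=\sigma_mg'$. Then $h(x)=h(X)$ and $I(x;m)=I(X;M)$. Direct substitution gives $\mathbb E\Phi_0(X,M,Z)=0$. The entropy terms for the reference vectors equal
$$h(X|M)-h(M)-\sum_j\log k,$$
which is the right side of (9). It remains to show that replacing $(X,M,Z)$ by $(x,m,z)$ cannot decrease the left side.

Write $\delta x=x-X$, $\delta m=m-M$ and $\delta z=z-Z$. The term $-x_j^2/s$ has the same mean for $x$ and $X$. We expand the remaining terms of $\Phi_0$ around the reference vectors.

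The vector $\delta m$ is a function of $g'$, while $\delta x$ and $\delta z$ are functions of $g$. Conditioning accordingly and using (7), the expected linear terms in coordinate $j$ are
$$\frac{\mathbb E[g_j'\,\delta m_j]}{\sigma_m}+\frac{\mathbb E[g_j\,\delta z_j]}{\sigma_z}+2\big(\beta-\rho(k-1)\big)\mathbb E[X_j\,\delta x_j].\tag{10}$$
Since $x_j$ and $X_j$ have equal variances, $2\mathbb E[X_j\delta x_j]=-\|\delta x_j\|^2$.

The variable $\delta m_j$ is centered and depends only on $g'_{1:j}$. By (3) and the ordering of the coordinates, its correlation with any function of $g$ is at most $|\gamma_j|$ in absolute value. By (2), the first terms in (10) sum to at least $h(m)-h(M)$.

*Case $r\ge1/3$.* Here $\delta x=0$. Nonnegativity of the relative entropy of $z$ with respect to $Z$ gives
$$h(z)-h(Z)\le\sum_j\Big[\frac{\mathbb E[g_j\delta z_j]}{\sigma_z}+\frac{\|\delta z_j\|^2}{2\sigma_z^2}\Big].$$
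The change in the left side of (9) is therefore at least
$$\sum_j\Big[\frac a2\|\delta m_j\|^2-|\gamma|\,\|\delta m_j\|\,\|\delta z_j\|+\frac{1+2\rho-\sigma_z^{-2}}2\|\delta z_j\|^2\Big].$$
Each summand is nonnegative by Lemma B.1.

*Case $r<1/3$.* Now (2) applies to $z$ as well, so the second terms in (10) sum to at least $h(z)-h(Z)$. By Lemma B.1, the third term is at least $4\gamma^2\|\delta x_j\|^2$. Dropping $\rho\|\delta x_j-\delta z_j\|^2$ and using $a\ge1$, the change is at least
$$\sum_j\Big[\frac12\|\delta m_j\|^2-|\gamma|\,\|\delta m_j\|\big(2\|\delta x_j\|+\|\delta z_j\|\big)+\frac12\|\delta z_j\|^2+4\gamma^2\|\delta x_j\|^2\Big].$$
The first two terms of each summand total at least $-4\gamma^2\|\delta x_j\|^2-\gamma^2\|\delta z_j\|^2$. Since $\gamma^2\le1/2$, each summand is nonnegative. ∎

**Proof of Proposition IV.2.**

*Step 1: an integral formula.* Divide coordinate $j$ of all variables by $\sqrt{1+\rho_j}$, and conjugate $S$ accordingly. This changes neither $R$ nor the class of maps $S$. Put $y=y_t$ and $m=\mathbb E[x_t|y_{0:t-1}]$. Coordinatewise, the following hold:

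- the predictive law is $\mathcal N(m,1)$;
- the filtering law is $\mathcal N(\mu,s)$, where $\mu=sm+(1-s)y$;
- given $y$ alone, $m\sim\mathcal N(\bar m,\omega)$, where $\bar m=\mathbb E[m|y]$;
- $y-\bar m\sim\mathcal N\big(0,(1-s)^{-1}-\omega\big)$.

Let $B(\theta|x)$ be the density of $\theta$ given $x_t=x$ and $y_{0:t-1}$. Its coordinates are Gaussian, with variance and regression slope both equal to $\rho/(1+\rho)$. Hence
$$\int\frac{B(\theta|x)^2}{B(\theta|z)}\,d\theta=\exp\sum_j\rho(x_j-z_j)^2 .$$
The target density of $(\theta,x)$ is $p(x|y_{0:t})B(\theta|x)$. Its proposal density is $\varphi(S(x)-m)J(x)B(\theta|S(x))$. So $R$ depends only on $(m,y)$, and
$$\frac{R(m,y)}{p(m|y)}=C_0\int\frac{e^{\Phi(x,m,S(x))}}{J(x)}\,dx,\qquad C_0=\prod_j\frac{\sqrt\omega}s,\tag{11}$$
where
$$\Phi(x,m,z)=\sum_j\Big[\frac{(m_j-\bar m_j)^2}{2\omega}-\frac{(x_j-\mu_j)^2}s+\frac{(z_j-m_j)^2}2+\rho(x_j-z_j)^2\Big].$$
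The homogeneous quadratic part of $\Phi$ is $\Phi_0$.

*Step 2: a variational bound.* Fix $y$ and let $E_y=\mathbb E[1/R\,|\,y]$. We may assume $E_y>0$. Define the probability density
$$n(m)=\frac{p(m|y)}{E_y\,R(m,y)} .$$
By (11), $n$ is a nondegenerate Gaussian function divided by a Laplace transform. It is therefore log-concave, with finite second moment and finite entropy. Also,
$$\iint n(m)^2\,\frac{e^{\Phi(x,m,S(x))}}{J(x)}\,dx\,dm=\frac1{C_0E_y}.$$

Let $x$ be as in Lemma B.2, with density $p_x$ and a mean to be chosen, and put $z=S(x)$. Let $\pi$ be the density of any coupling of $x$ and $m\sim n$ with finite mutual information. Put $G=\log\big(n^2e^\Phi/(J\pi)\big)$, so that $\mathbb Ee^G\le1/(C_0E_y)$.

We check integrability before using Jensen's inequality. For some constant $C$, we have $\Phi\ge|z|^2/4-C(1+|x|^2+|m|^2)$. If $\nu$ is the $\mathcal N(0,4I)$ density, then
$$-\log J(x)\ge\log\nu(z)-\log p_x(x)-\frac{\nu(z)J(x)}{p_x(x)},$$
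and the last fraction has mean one. So $G$ is at least $|z|^2/8$ minus an integrable variable. Since $G\le e^G$, the variables $G$, $|z|^2$ and $\log J$ are all integrable. In particular, taking $\pi$ to be the independent coupling shows that $z$ satisfies the hypotheses of Lemma B.2.

Jensen's inequality and the identity $\mathbb E\log J=h(z)-h(x)$ give
$$-\log(C_0E_y)\ge\mathbb E\Phi-h(m)-h(z)+2h(x)-I(x;m).$$
With the coupling of Lemma B.2, this becomes
$$-\log(C_0E_y)\ge\Phi(\mathbb Ex,\mathbb Em,\mathbb Ez)-\frac12\sum_j\log\frac{k^2D}{a+b}.$$

*Step 3: the means.* Successive completion of squares gives
$$\max_x\min_z\Phi(x,m,z)=\sum_j\Big[\frac{(m_j-\bar m_j)^2}{2\omega}+\frac\chi2(y_j-m_j)^2\Big].$$
The minimum of this expression over $m$ is
$$\Phi_*=\sum_j\frac{\chi\,(y_j-\bar m_j)^2}{2(1+\chi\omega)} .$$
The mean of $n$ does not depend on our choice of $\mathbb Ex$. We may therefore choose $\mathbb Ex$ to be the maximizer above at $m=\mathbb Em$. Whatever $\mathbb Ez$ then is, we obtain
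$$E_y\le\frac{e^{-\Phi_*}}{C_0}\prod_j\Big(\frac{k^2D}{a+b}\Big)^{1/2}.\tag{12}$$
Averaging over the Gaussian vector $y-\bar m$ yields $\mathbb E[1/R]\le\prod_j\mathcal E_j$.

*Step 4: attainment.* The three optimizations in Step 3 produce a stationary point $(x_*,m_*,z_*)$ of $\Phi$, which is affine in $y$. Take $S(x)_j=z_{*,j}+k_j(x_j-x_{*,j})$. In coordinates centered at the stationary point,
$$\Phi(x,m,S(x))=\Phi_*+\sum_j\Big[\frac a2m_j^2+(2-k)m_jx_j-\frac D2x_j^2\Big].$$
Integrate over $x$ in (11), take the reciprocal, and integrate over $m$. This gives equality in (12).

*Step 5: consistent resamplers.* Fix the observations and divide the weights by $p(y_t|y_{0:t-1})$. For fixed proposal noise, the weight $w$ is continuous in the ancestor $u$. Its conditional mean $p(y_t|u)/p(y_t|y_{0:t-1})$ is bounded and continuous.

For every $\ell>0$, weak convergence and conditional independence show that the particle averages of $w\wedge\ell$ and $(w\wedge\ell)^2$ converge in probability to their means under exact ancestors. The expected average of $w-w\wedge\ell$ also converges, and its limit tends to zero as $\ell\to\infty$.

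The average of $w$ therefore tends to one in probability. The average of $w^2$ exceeds any fixed number below $R$ with probability tending to one. Since $\mathrm{ESS}/N\le1$, the last claim follows. ∎

## Appendix C. Proof of Proposition IV.3

For a general state-space model, define
$$\Lambda_t(u,x)=\frac{p(x_{t-1}=u,\,x_t=x\,|\,y_{0:T})}{p(x_{t-1}=u\,|\,y_{0:t-1})\,q_t(x|u,y_t)},$$
omitting $u$ when $t=0$. Let $\Lambda_t^*=\Lambda_t(x_{t-1},x_t)$ be its value at the true hidden states.

**Lemma C.1.** *Let $\ell>0$. With unbiased resampling, for each $t\le T$,*
$$\mathbb P(\text{success})\le2N/\ell+2\,\mathbb P(\Lambda_t^*\le\ell).$$
*With multinomial resampling,*
$$\mathbb E|L_T-1|\le\sum_{t=0}^T\Big[\sqrt{\ell/N}+2\,\mathbb P(\Lambda_t^*>\ell)\Big].$$

*Proof.* Condition on $y_{0:T}$. Let $P_t$ and $Q_t$ be the laws in the numerator and denominator of $\Lambda_t$. Put $L_{-1}=1$. Unbiasedness and induction on $t$ give, for $\psi\ge0$,
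$$\mathbb E\Big[\frac{L_{t-1}}N\sum_i\psi(u^i,x^i)\Big]=Q_t(\psi).\tag{13}$$
Likewise, $H_t=L_{t-1}N^{-1}\sum_i\Lambda_t(u^i,x^i)$ is a martingale with $H_{-1}=1$ and $H_T=L_T$.

Let $\mathcal B$ be the event that some particle at time $t$ has $\Lambda_t>\ell$. By (13),
$$\mathbb P(\mathcal B,\ L_{t-1}\ge1/2)\le2N\,Q_t(\Lambda_t>\ell)\le2N/\ell,$$
$$\mathbb P(\mathcal B^c,\ L_T\ge1/2)\le2\,\mathbb E[H_t1_{\mathcal B^c}]\le2P_t(\Lambda_t\le\ell).$$

With multinomial resampling, the pairs $(u^i,x^i)$ are conditionally independent and identically distributed. Split $\Lambda_t$ according to whether it exceeds $\ell$. The large part contributes at most $2P_t(\Lambda_t>\ell)$ to $\mathbb E|H_t-H_{t-1}|$. By a conditional variance bound, the small part contributes at most
$$\sqrt{\ell/N}\;\mathbb E\sqrt{L_{t-1}H_{t-1}}\le\sqrt{\ell/N}.$$
Sum the increments. Averaging over the observations proves both claims. ∎

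**Proof of Proposition IV.3.** Write $O_P(\sqrt d)$ for a variable bounded by $C\sqrt d$ outside an event of prescribed small probability, where $C$ depends only on that probability.

Bayes' rule gives
$$\log\Lambda_t^*=U_t+\log\frac{p(y_t|x_{t-1})}{p(y_t|y_{0:t-1})}+\log\frac{p(y_{t+1:T}|x_t)}{p(y_{t+1:T}|y_{0:t})},\qquad U_t=\log\frac{p(x_t|x_{t-1},y_t)}{q_t(x_t|x_{t-1},y_t)}.$$
The information density of a jointly Gaussian scalar and vector has variance equal to their squared canonical correlation, which is at most one. The coordinates are independent, so
$$\log\Lambda_t^*=U_t+I_t+O_P(\sqrt d).\tag{14}$$
At time zero, Markov's inequality gives $U_0\ge-O_P(\sqrt d)$, and $q_0=p(x_0|y_0)$ gives $U_0=0$.

Let $t\ge1$, $x=x_t$ and $y=y_t$. Given $y$, each coordinate of $\theta$ has variance $v\le2$. Given $(\theta,y)$, the law of $x$ is $\mathcal N(\kappa\theta+(1-\kappa)y,\kappa I)$. Let $g$ be $x$ standardized conditionally on $y$. Gaussian regression gives, coordinatewise,
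$$\theta-\mathbb E[\theta|y]=(\sigma-\sigma^{-1})g+\zeta,\qquad \zeta\sim\mathcal N\Big(0,\frac v{1+\kappa v}\Big),$$
with $\zeta$ independent of $(x,y)$. Put $z=S(x)-\mathbb E[\theta|y]$ and $\tilde z=z-(\sigma-\sigma^{-1})g$. Then
$$U_t=\log\frac{p(x|\theta,y)}{p(x|y)}+\log\frac{(2\pi)^{d/2}p(x|y)}{J(x)}+\frac12|\tilde z-\zeta|^2.\tag{15}$$
The first term has mean $\frac12\sum_j\log(1+\kappa v)$ and variance at most $d$.

For $\vartheta\in[0,1/2]$, let $\nu$ be the centered Gaussian density with variances $\sigma^2/(1-\vartheta)$. Put $Y=\log\big(p(x|y)/(\nu(z)J(x))\big)$. A change of variables gives $\mathbb Ee^{-Y}=1$. The second term of (15) equals
$$Y-\sum_j\Big[\log\sigma+\frac{(1-\vartheta)z_j^2}{2\sigma^2}\Big]+\frac d2\log(1-\vartheta).$$
Minimizing over $z_j$ gives the pointwise bound
$$\tilde z_j^2-z_j^2/\sigma^2\ge-(1-\sigma^{-2})g_j^2,\tag{16}$$
with equality at $z_j=\sigma g_j$.

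Take $\vartheta=0$ and average (15), first over $\zeta$. Since $\mathbb EY\ge0$, inequality (16) shows that $\mathbb EU_t$ is at least the right side of (5). The affine flow $z=\sigma g$ has $Y=0$ and attains equality. This proves (5). For that flow, (15) is a sum of independent terms of bounded variance, so $U_t=\Delta_t+O_P(\sqrt d)$.

For an arbitrary flow take $\vartheta=1/(2\sqrt d)$. Given $(x,y)$, the variable $\tilde z\cdot\zeta$ is centered Gaussian with variance at most $2|\tilde z|^2$. Outside an event of prescribed small probability, we therefore have $Y\ge-C$ and
$$\tilde z\cdot\zeta\le C|\tilde z|\le\frac\vartheta2|\tilde z|^2+\frac{C^2}{2\vartheta}.$$
Substituting these bounds and (16) into (15) yields
$$U_t\ge\log\frac{p(x|\theta,y)}{p(x|y)}+\frac{|\zeta|^2}2-\sum_j\Big[\log\sigma+\frac{1-\sigma^{-2}}2g_j^2\Big]-O_P(\sqrt d).$$
The right side is $\Delta_t-O_P(\sqrt d)$, with constants that do not depend on the flow.

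For part 1, combine this with (14) and the first bound of Lemma C.1. Use the maximizing time and $\log\ell=\Gamma-C'\sqrt d$. For part 2, use the second bound with $\log\ell=\Gamma+C'\sqrt d$ at each horizon $T'\le T$. This is permitted because $I_t$ is nondecreasing in the horizon. In both parts, choose $C'$ large and then $C-C'$ large.

For the locally optimal proposal $U_t=0$, and the same argument applies. ∎

## Appendix D. Proof of Proposition IV.4

Success requires $L_1/L_0\ge1/4$, so it suffices to study time one. Condition on $y_0$ and put $m=y_0/(1+r)$. The predictive density of $y=y_1$ is $p_m^Y=\mathcal N(m,(1+r+\kappa)I)$. For an ancestor $u$, define
$$P_u(x,y)=\varphi(x-u)\,p(y|x),\qquad Q_u(x,y)=p_m^Y(y)\,q_1(x|u,y),\qquad H(u)=\iint\sqrt{P_uQ_u}.$$
Given the ancestors and their weights, $(x^i,y)$ has density $Q_{u^i}$, and $w^i/p_m^Y(y)=P_{u^i}/Q_{u^i}$. Since $\sum_i\sqrt{W^i}\le\sqrt N$,
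$$\mathbb E\big[\sqrt{L_1/L_0}\,\big|\,y_0\big]\le\sqrt N\,\sup_uH(u).\tag{17}$$

*Removing the supremum.* Passing to the $y$-marginals can only increase the overlap, so $H(u)\le e^{-|u-m|^2/10}$. On the other hand, Hölder's inequality gives
$$H(u)\le H(m)^{1/2}\Big(\iint\frac{P_u^2}{P_m}\Big)^{1/4}\Big(\iint\frac{Q_u^2}{Q_m}\Big)^{1/4}=H(m)^{1/2}e^{|u-m|^2/2}.$$
Multiplying this by the fifth power of the first bound yields $\sup_uH(u)\le H(m)^{1/12}$.

*Bounding $H(m)$.* Write $p_m=\mathcal N(\kappa m+(1-\kappa)y,\kappa I)$ and $q_m=q_1(\cdot|m,y)$, and put $B=\int\sqrt{p_mq_m}$. By Cauchy–Schwarz, $\mathbb EH(m)^2\le\mathbb EB^2$. On the right we use the auxiliary law
$$m\sim\mathcal N\big(0,I/(1+r)\big),\qquad y\,|\,m\sim\mathcal N\big(m,(1+r)I\big).$$
Under this law, $m\,|\,y\sim\mathcal N(\bar m,v_0I)$ with $0.49\le v_0\le0.5$.

Condition on $y$. Splitting the integral according to whether $p_m\le\ell p_{\bar m}$ gives
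$$B^2\le2\ell\Big(\int\sqrt{p_{\bar m}q_m}\Big)^2+\frac2\ell\,e^{\kappa|m-\bar m|^2}.$$
Let $m'$ be a conditionally independent copy of $m$. Cauchy–Schwarz in $L^2(\mathbb R^{2d})$ gives
$$\mathbb E\Big(\int\sqrt{p_{\bar m}q_m}\Big)^2\le\Big[\mathbb E\Big(\int\sqrt{q_mq_{m'}}\Big)^2\Big]^{1/2}=(1+v_0)^{-d/4}.$$
Also $\mathbb Ee^{\kappa|m-\bar m|^2}=(1-2\kappa v_0)^{-d/2}$. Optimizing $\ell$ and using $\kappa\le1/11$,
$$\mathbb EB^2\le4\big[(1+v_0)(1-2\kappa v_0)^2\big]^{-d/8}\le4\,(1.2)^{-d/8}\le4e^{-d/50}.$$
By (17) and the inequalities of Markov and Jensen, the success probability is at most $2\sqrt N(4e^{-d/50})^{1/24}\le3\sqrt Ne^{-d/1200}$.

*The limit $rd\to0$.* For $A=I$ we have $V=t$ and $\rho\le r$. Hence $v\to t/(t+1)$ and $\sigma\to1$, and (5) gives $\Delta_t/d\to t/(2t+2)$. Each term of $I_t$ is at most $\frac d2\log(1+r)$ by data processing. This proves the limit for $\Gamma$.

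Finally, consider the locally optimal filter with one particle. It has $L_0=1$. By induction, the particle and the exact filter mean at time $t$ are both within mean square distance $O(rd)$ of $y_t$. Thus $L_{t+1}/L_t$ is a ratio of two Gaussian densities whose expected relative entropy is $O(rd)$, evaluated at a draw from the denominator. Pinsker's inequality gives $\mathbb E|L_{t+1}/L_t-1|\to0$. ∎

## Appendix E. Proof of Proposition IV.5

**Lemma E.1.** *There is an absolute constant $C$ such that, in model (6), for all $K$, $\varepsilon>0$ and $\tau>0$,*
$$\limsup_{\lambda\to\infty}\ \sup_{t\ge1,\ q\in\mathcal Q_K}\ \mathbb P\big(q(x_t|x_{t-1})\ge\tau\big)\le C\tau^{-1/3}.$$

*Proof.* Write $u=x_{t-1}$ and $x=x_t$, and note that $u_1\sim\mathcal N(0,1)$. We have $p(x|u)=\psi(x,\lambda u_1x_1)$, where
$$\psi(x,\vartheta)=\mathcal N(x_2;\sin\vartheta,\varepsilon^2)\prod_{j\ne2}\varphi(x_j).$$
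The envelope $p^*(x)=\sup_\vartheta\psi(x,\vartheta)$ is integrable and does not depend on $\lambda$.

Put $f_u=\min\{1,q(\cdot|u)/\tau\}$. The logarithm of each weighted mixture component is $\log|\det\nabla S|$ plus a quadratic polynomial in $S(x)$. For fixed $S$, these functions lie in an affine space of dimension $(d+1)(d+2)/2$. Apply the packing bound of Section III to each component, divided by $\tau$ and truncated at one.

It follows that, for any $\delta'>0$, the family $\{f_u\}$ has a $\delta'$-net in $L^1(p^*)$ consisting of $n\le n_0(d,K,\varepsilon,\delta')$ of its own members, say $f_1,\dots,f_n$. The bound $n_0$ does not depend on $q$ or $\lambda$. Let $\mathcal U_i$ be the set of $u$ for which $f_i$ is the first net element within distance $\delta'$ of $f_u$. Then
$$\mathbb P(q(x|u)\ge\tau)\le\mathbb Ef_u(x)\le\delta'+\sum_{i=1}^n\mathbb E\big[1_{\mathcal U_i}(u)f_i(x)\big].\tag{18}$$

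Expand $\mathcal N(x_2;\sin\vartheta,\varepsilon^2)=\sum_{l\in\mathbb Z}c_l(x_2)e^{\mathrm il\vartheta}$. Two integrations by parts in $\vartheta$ show that $\sum_l\|c_l\|_{L^1}<\infty$.

For $l\ne0$, integrate out all variables except $u_1$ and $x_1$. The contribution of frequency $l$ to one summand of (18) then has the form
$$\iint A_1(u_1)A_2(x_1)\,e^{\mathrm il\lambda u_1x_1}\,du_1\,dx_1,\qquad |A_1|\le\varphi,\quad|A_2|\le\|c_l\|_{L^1}\,\varphi .$$
By Plancherel's theorem, its modulus is at most $\|c_l\|_{L^1}\|\varphi\|^2\sqrt{2\pi/(|l|\lambda)}$. The total contribution of the nonzero frequencies thus tends to zero, uniformly in $q$ and $t$.

The zero frequency contributes at most $\max_i\int\bar pf_i$, where $\bar p$ is the average of $\psi$ over $\vartheta$. Its second marginal is a Gaussian convolution of the arcsine density, which belongs to $L^{3/2}$. By Young's inequality and $\|\varphi\|_{L^{3/2}}\le1$, we have $\|\bar p\|_{L^{3/2}}\le C$.

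Since $0\le f_i\le1$ and $\int f_i\le1/\tau$, Hölder's inequality gives $\int\bar pf_i\le C\tau^{-1/3}$. Let $\lambda\to\infty$ and then $\delta'\to0$. ∎

**Proof of Proposition IV.5.** At the true states, $p(x_t|x_{t-1})=\varphi(\xi_t)/\varepsilon$.

*Part 1.* For any $\tau>0$,
$$1-\mathbb E\,\mathrm{TV}=\mathbb E\min\{1,q/p\}\le\mathbb P(q\ge\tau)+\mathbb P\big(\varphi(\xi_t)<1/\tau\big)+\varepsilon\tau^2 .$$
Choose $\tau$ large in terms of $(d,\delta)$, then $c$ small, and apply Lemma E.1.

*Part 2.* The observation density is bounded by one. For any ball $\mathcal Y$, integrating over $y\in\mathcal Y$ gives
$$\mathbb P\big(q_1(x_1|x_0,y_1)\ge\tau\big)\le\mathbb P(y_1\notin\mathcal Y)+\operatorname{vol}(\mathcal Y)\sup_{q\in\mathcal Q_K}\mathbb P\big(q(x_1|x_0)\ge\tau\big).$$
The second moment of $y_1$ is bounded uniformly in $\lambda$ and $\varepsilon\le1$.

Apply Lemma C.1 with horizon one and $\ell=1/(\varepsilon\tau^2)$. Since $p(y_1|y_0)\le1$, we have $\Lambda_1^*\ge\varphi(\xi_1)\varphi(\eta_1)/(\varepsilon q_1)$. Therefore
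$$\mathbb P(\text{success})\le2N\varepsilon\tau^2+2\,\mathbb P(q_1\ge\tau)+2\,\mathbb P\big(\varphi(\xi_1)\varphi(\eta_1)\le1/\tau\big).$$
Choose $\mathcal Y$, then $\tau$, then $c$, all in terms of $(d,\delta)$. By Lemma E.1, the right side is at most $\delta$ for large $\lambda$.

*Part 3.* Use the true dynamics as the proposal, and the prior at time zero. Then
$$\Lambda_t^*=\frac{p(y_{t:T}|x_t)}{p(y_{t:T}|y_{0:t-1})}\le\frac1{p(y_{t:T}|y_{0:t-1})}.$$
Hence $\mathbb P(\Lambda_t^*>\ell)\le\mathbb P(y_{t:T}\notin\mathcal Y)+\operatorname{vol}(\mathcal Y)/\ell$ for any ball $\mathcal Y$ of the appropriate dimension. This can be made arbitrarily small, uniformly in $\lambda$ and $\varepsilon\le1$. The second bound of Lemma C.1, applied at each horizon up to $T$, completes the proof. ∎
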